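# Degeneracy of the perfect phylogeny mixture model over long observation windows

Claude

*Autonomous unpublished manuscript*

**Abstract**—Under the perfect phylogeny mixture (PPM) model, many trees can explain the same noiseless data. Marangola, Sheikholeslami and Bento [1] studied this degeneracy for a uniformly random tree on $q$ mutants whose abundances are independent Brownian motions, conditioned to stay positive and observed continuously on $[0,n]$. They found that, on average, $\Theta(q^2/n)$ wrong solutions arise by moving one leaf, and they left open the count over all trees.

We carry out that count in the same ensemble. For $n\ge q^3$ and $\log n=O(q^{1/3})$, the expected number of solutions is $(\Theta(q/\log^3 n))^q$. The window length at which it falls to $1+o(1)$ is $\exp(\Theta(q^{1/3}))$. In this range, our bounds determine how far the reduction factor proved in [1] for dynamic constraints can be improved, up to a factor $e^{O(q)}$. For the worst true tree with at most $D\ge3$ children per node, the threshold is $\log n=\Theta(D^{2/3}\log(2q/D))$. These large expectations come from rare trajectories: for every true tree, a window of polynomial length gives a unique solution with high probability. Finally, the $1/n$ decay already fails for four mutants, because an exchange of two leaves survives with probability $\Omega(n^{-\theta})$ for some $\theta<1$.

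**Index Terms**—perfect phylogeny, solution non-uniqueness, dynamic constraints, Brownian motion in cones.

## I. Introduction

Bulk sequencing of a tumor measures how common each mutation is, but not which mutations occur in the same cells. The PPM model links such measurements to ancestry by assuming that each mutation arises once and is never lost [2]. The observed mutation counts are then $F^*=U^*M^*$, where $U^*$ encodes a rooted tree and $M^*$ lists the abundances of the mutants over time. A tree $U$ explains the data if the abundances $U^{-1}F^*$ that it implies are non-negative. The existence of several such trees is called *degeneracy*.

Longer observation reduces degeneracy, since a wrong tree is discarded as soon as one implied abundance becomes negative. Marangola, Sheikholeslami and Bento [1] quantified this effect for Brownian abundances. They showed that the expected number of solutions obtained from $U^*$ by moving one leaf is

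$$
(q-1)(q-2)\Big(1-\frac1q\Big)^{q-2}\Big(\frac1{36n}+O(n^{-2})\Big). \tag{1}
$$

They concluded that their *dynamic constraints* (DC), which limit how fast abundances vary, reduce the expected count by a factor of at least $(q-1)(q-2)/(36en)$ for large $n$. This factor is below one when $n\ge q^2$. One might therefore guess that a quadratic window makes additional constraints unnecessary.

Single leaf moves, however, do not account for all degeneracy. Take the tree of [1, Fig. 1], in which the root 1 has children 2 and 4, and 3 is a child of 2. Let the abundances at two times be $(2,2,3,4)$ and $(2,2,4,3)$. Moving a leaf requires the new parent to be at least as abundant as the leaf at both times, so all four leaf moves are excluded. Yet exchanging the leaves 3 and 4 gives the valid abundances $(3,1,3,4)$ and $(1,3,4,3)$. Each parent pays for the leaf it gains with the leaf it loses.

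Such cancellations become much more effective when nodes exchange many children at once. We determine how effective they can be.

### A. Paper organization and summary of main results

Sections II and III give notation and background, and Section IV discusses related work. Section V contains the results, and Section VI lists open questions. Auxiliary lemmas are proved in the appendices. All results concern noiseless, continuous observation of the Brownian abundances of [1].

- In Section V-A we bound the probability that any given wrong tree is a solution, for $n\ge q^3$. A node that gains or loses $m$ children in total contributes a factor $n^{-\Omega(m^{1/3})}$.
- In Section V-B we construct families of trees that show the cube root to be optimal.
- In Section V-C we deduce that the expected degeneracy disappears at $\log n=\Theta(q^{1/3})$ for a uniform true tree, and at $\log n=\Theta(q^{2/3})$ for the worst true tree.
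- In Section V-D we show that, for every true tree, a polynomial window gives uniqueness with high probability.
- In Section V-E we show that, for a uniform true tree and every $q\ge4$, the expected number of wrong solutions decays more slowly in $n$ than (1).

## II. Notation

**Parameters.** There are $q\ge3$ mutants, labeled by $[q]=\{1,\dots,q\}$. The observation window is $[0,n]$, and $L=\log n$. Logarithms are natural. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. We do not optimize constants.

**Trees.** A rooted labeled tree is identified with its ancestry matrix $U$, where $U_{i,j}=1$ if $j$ is $i$ or a descendant of $i$, and $U_{i,j}=0$ otherwise. We write $\pi j$ for the parent of $j$, $\partial i$ for the set of children of $i$, and $\Delta i$ for $i$ together with its descendants. We have $U^{-1}=I-T$, where $T_{i,j}=\mathbb I(i=\pi j)$. A star marks the corresponding objects for the true tree.

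**Vectors.** Inequalities are entrywise, $\|\cdot\|$ is the Euclidean or Frobenius norm, and $z^+=\max\{z,0\}$. We write $\nabla_j$ and $\nabla_\xi$ for partial and directional derivatives, and $\nabla^2$ for the Laplacian.

## III. Background

### A. The Brownian ensemble

**Assumption 1.** The rows of $M^*$ are i.i.d. and independent of $U^*$. Each is generated by drawing $x$ uniformly from $(0,1)$ and running a standard Brownian motion from $x$, conditioned to stay positive on $[0,n]$.

This assumption holds throughout the paper. With $U^*$ uniform over the $q^{q-1}$ rooted labeled trees, it is Assumption 5 of [1]. The conditioning event has probability

$$
h_n(x)=\sqrt{\frac{2}{\pi n}}\int_0^x e^{-z^2/(2n)}\,dz. \tag{2}
$$

A tree $U$ is a *solution* if $U^{-1}U^*M^*_{:,t}\ge0$ for all $t\in[0,n]$. Normalizing the columns of $M^*$ to frequencies does not change the solutions. We denote the number of solutions by $\mathcal N$, and we write $E=\mathbb E(\mathcal N)$ when $U^*$ is uniform.

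### B. Degeneracy with and without constraints

Given $U$ and $U^*$, let $A=U^{-1}U^*$ and define the integer linear forms

$$Y_v(x)=x_v-(Ax)_v .$$

Call $U$ *admissible* if $A_{v,v}=1$ for all $v$. In that case $Y_v$ does not involve $x_v$. Let

$$\mathcal C_U=\{x>0:\ x_v>Y_v(x)\text{ for all }v\}.$$

**Lemma 1.** *An admissible tree has the same root as $U^*$ and satisfies $\sum_vY_v=0$. Almost surely, every solution $U$ is admissible and has $M^*_{:,t}\in\mathcal C_U$ for all $t\in[0,n]$.*

*Proof.* Row $v$ of $A$ is the indicator of $\Delta^*v$ minus the indicators of $\Delta^*k$ for $k\in\partial v$. So $A_{v,v}\ne1$ exactly when some $k\in\partial v$ is an ancestor of $v$ in $U^*$. The row is then non-positive and non-zero, and $U$ is not a solution.

If $U$ is admissible, the same criterion shows that the root $r^*$ of $U^*$ has no parent in $U$. Hence $\mathbf 1^\top A=\mathbf e_{r^*}^\top U^*=\mathbf 1^\top$, which gives $\sum_vY_v=0$.

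Finally, the law of $M^*$ is absolutely continuous with respect to Brownian motion with a uniform start. Almost surely, a non-zero linear form of that motion does not have minimum exactly zero on $[0,n]$. ∎

**Remark 1.** The DC require the sum of squared increments of $AM^*$ to be at most that of $M^*$, in the limit of a fine time mesh. By absolute continuity, these sums converge in probability to $n\|A\|^2$ and $nq$. An admissible $U\ne U^*$ has $\|A\|^2\ge q+1$, so only $U^*$ survives. This is the argument of [1, Lemma 6], applied to an arbitrary tree. Thus, over all trees, *the reduction factor of the DC is exactly $E$*. The longitudinal conditions of [5] remove nothing in this ensemble, since all solutions have positive abundances.

### C. Probabilistic tools

Let $W_1,\dots,W_q$ be independent three-dimensional Brownian motions started at the origin, and put $Z_{j,s}=e^{-s}\|W_j(e^{2s})\|$. This is a stationary reversible diffusion on $(0,\infty)^q$, the radial Ornstein–Uhlenbeck process. Its invariant law $\mu$ has density proportional to $\prod_jx_j^2e^{-x_j^2/2}$.

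A *test function* on an open set $\mathcal C\subseteq(0,\infty)^q$ is a $g\in C_c^\infty(\mathcal C)$ with $\int g^2d\mu=1$. For such $g$, write

$$
\langle V\rangle=\int Vg^2\,d\mu,\qquad \mathcal E_j=\int(\nabla_jg)^2\,d\mu,\qquad \mathcal E_{\mathcal J}=\sum_{j\in\mathcal J}\mathcal E_j .
$$

The Dirichlet form of $Z$ is $\mathcal E=\mathcal E_{[q]}$. We use the following known facts.

**(T1) Feynman–Kac bound.** For continuous $V$,

$$
\mathbb E\Big[\mathbb I(Z_s\in\mathcal C\ \forall s\in[0,\tau])\,e^{\int_0^\tau V(Z_s)ds}\Big]\le\exp\Big(\tau\sup_g\,(\langle V\rangle-\mathcal E)\Big),
$$

where $g$ ranges over the test functions on $\mathcal C$. This is the spectral bound for the killed semigroup, applied on relatively compact open sets that exhaust $\mathcal C$. See [10] for its use in deviation inequalities.

**(T2) Gaussian correlation inequality [8].** A centered Gaussian measure $\gamma$ on a separable Banach space satisfies $\gamma(\mathcal A\cap\mathcal B)\ge\gamma(\mathcal A)\gamma(\mathcal B)$ for closed, convex, symmetric sets $\mathcal A,\mathcal B$.

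**(T3) Small balls and shifts [9].** A standard Brownian motion $W$ satisfies $\mathbb P(\sup_{[0,2]}|W|\le\varepsilon)\ge e^{-C/\varepsilon^2}$ for $0<\varepsilon\le1$. For a symmetric set $\mathcal B$ of paths and an absolutely continuous $\zeta$ with $\zeta(0)=0$, we have $\mathbb P(W-\zeta\in\mathcal B)\ge e^{-\frac12\int\zeta'^2}\,\mathbb P(W\in\mathcal B)$.

**(T4) Exit from a cone [11], [12].** Let $\mathcal C\subsetneq\mathbb R^4$ be an open convex cone, and let $\lambda$ be the first Dirichlet eigenvalue of $\mathcal C\cap\mathbb S^3$. Define $\rho>0$ by $\rho(\rho+2)=\lambda$. For each $x\in\mathcal C$, the probability that Brownian motion from $x$ stays in $\mathcal C$ until time $n$ is asymptotic to a positive multiple of $n^{-\rho/2}$.

**(T5) Random trees [13].** A rooted forest on $[q]$ with $m$ edges is contained in exactly $q^{q-m-1}$ rooted trees. So a uniform rooted tree contains $m$ prescribed directed edges with probability at most $q^{-m}$.

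## IV. Related work

The closest work is [1], from which we take the ensemble and the use of the expected number of solutions to measure degeneracy. Its conclusion proposes the extension to all trees. Earlier, Pradhan and El-Kebir [3] and Qi, Pradhan and El-Kebir [4] bounded the number of solutions of a given instance and studied its growth by simulation. We know of no earlier bounds on how the count over all trees depends on the window length.

The mechanism in Remark 1 is familiar from linear structural equation models with equal noise variances, where least squares identifies the graph [6]. The sample complexity of those models is studied in [7]. Our question is different, because the plain PPM model uses only the signs of the implied abundances.

### A. Related results

A tree is a solution when a Brownian path stays in a polyhedral cone. The link between such probabilities and Dirichlet eigenvalues is classical [11], [12]. It has been applied to pursuit problems [14], [15], to orderings of particles [16], and to the complement of a high-dimensional orthant [17]. Those works treat particular symmetric cones. We need one estimate that holds for every pair of trees and is strong enough to be summed over all pairs.

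Our cube root comes from balancing a confinement cost against a cost that is linear in the width of the confining region. The same balance governs Brownian motion above a curved barrier [18]. Our lower bound counts assignments whose group sums nearly coincide, which resembles the collision counts used for pooled data [19].

## V. Main results

We measure the difference between two trees by

$$
\Gamma(U,U^*)=\sum_{v=1}^q m_v^{1/3},\qquad m_v=|\partial^*v\setminus\partial v|+|\partial v\setminus\partial^*v|.
$$

### A. How fast a given tree is excluded

We need three lemmas, proved in Appendices A–C. The first replaces $M^*$ by the stationary process $Z$.

**Lemma 2.** *Let $n\ge q^3$ and $\tau=\frac12\log(n/q^2)$, so that $\tau\ge L/6$. For $s\in[0,\tau]$, put $\hat M_s=M^*_{:,qe^{2s}}/(\sqrt q\,e^s)$. Every measurable set $\mathcal A$ of paths on $[0,\tau]$ satisfies*

$$\mathbb P(\hat M\in\mathcal A)\le4\,\mathbb P(Z\in\mathcal A)^{1/2}.$$

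The second finds many non-zero entries of $A$ while using each column only a few times.

**Lemma 3.** *For admissible $U$, there are sets $\mathcal J_v\subseteq[q]\setminus\{v\}$ such that $A_{v,j}\ne0$ for all $j\in\mathcal J_v$, each $j$ belongs to at most three of the sets, and $\Gamma(U,U^*)\le2\sum_v|\mathcal J_v|^{1/3}$.*

The third shows that a linear form is costly both when it is large, since $x_v$ must stay above it, and when it is small, since it must be confined.

**Lemma 4.** *Let $Y(x)=y^\top x$ and let $g$ be a test function on $(0,\infty)^q$.*

*(a) For every $v$, $\langle x_v\rangle\le\mathcal E_v+5/2$.*

*(b) If $y_v=0$ and $g$ is supported in $\{x_v>Y\}$, then $\langle Y^+\rangle\le\frac32\mathcal E_v$.*

*(c) For every $\mathcal J\subseteq[q]$, $\ \sum_{j\in\mathcal J}y_j^2\le500\,\langle|Y|\rangle^2(\mathcal E_{\mathcal J}+1)$.*

**Theorem 1.** *Let $\eta=1/3600$. Under Assumption 1, for all $n\ge q^3$ and all trees $U$ and $U^*$,*

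$$
\mathbb P(U\text{ is a solution}\mid U^*)\le4\,n^{-\eta\,\Gamma(U,U^*)}.
$$

*Proof.* By Lemma 1 we may assume that $U$ is admissible and $\mathcal C_U\neq\emptyset$. Let $g$ be a test function on $\mathcal C_U$, and put $R_v=\langle|Y_v|\rangle+\mathcal E_{\mathcal J_v}$.

Since $\sum_vY_v=0$, we have $\sum_v|Y_v|=2\sum_vY_v^+$. Lemma 4(b) therefore gives $\sum_v\langle|Y_v|\rangle\le3\mathcal E$. Lemma 3 gives $\sum_v\mathcal E_{\mathcal J_v}\le3\mathcal E$. Hence $\sum_vR_v\le6\mathcal E$.

Suppose $\mathcal J_v\ne\emptyset$. The coefficients of $Y_v$ on $\mathcal J_v$ are non-zero integers, so Lemma 4(c) gives

$$1\le|\mathcal J_v|\le500R_v^2(R_v+1).$$

This forces $R_v\ge1/24$, so $R_v+1\le25R_v$ and $|\mathcal J_v|\le(24R_v)^3$. By Lemma 3,

$$\Gamma(U,U^*)\le48\sum_vR_v\le300\,\mathcal E.$$

By (T1) with $V=0$, the process $Z$ stays in $\mathcal C_U$ during $[0,\tau]$ with probability at most $e^{-\tau\Gamma/300}$. If $U$ is a solution, then almost surely $\hat M$ stays in this cone. Lemma 2 completes the proof. ∎

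### B. Trees that are excluded slowly

Suppose that a node trades $d$ leaves for $d$ other leaves. Keeping the resulting imbalance below $w\sqrt{1+t}$ costs a factor $n^{-O(d/w^2)}$ in probability. The node can absorb an imbalance of this order if it also gives away $w$ further leaves, one to each of $w$ other nodes. This costs $n^{-O(w)}$. The two costs agree at $w=d^{1/3}$. The next lemma, proved in Appendix D, makes them precise.

**Lemma 5.** *Let $n\ge3$, $d\ge1$ and $w=\lceil d^{1/3}\rceil$.*

*(a) With probability at least $n^{-C}$, we have $M^*_{2,t}\ge M^*_{1,t}\ge\frac14\sqrt{1+t}$ for all $t\in[0,n]$.*

*(b) There is a deterministic function $\zeta$ such that, with probability at least $4^{-d}n^{-Cw}$,*

$$
\Big|\sum_{j=1}^dM^*_{j,t}-\zeta(t)\Big|\le\frac w8\sqrt{1+t}\quad\text{for all }t\in[0,n]. \tag{3}
$$

**Definition 1.** Let $p,d\ge1$ and $w=\lceil d^{1/3}\rceil$ satisfy $p(d+2w+1)\le q$. A *$(p,d)$-caterpillar* consists of a path of $q-p(d+w)$ nodes starting at the root, with $d+w$ leaves attached to each of the last $p$ nodes of the path. These $p$ nodes are its *hubs*. The first $pw$ nodes of the path are its *receivers*.

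Since $w\le d$, we have $d+2w+1\le4d$, and no node has more than $3d$ children.

**Lemma 6.** *If $U^*$ is a $(p,d)$-caterpillar and $n\ge3$, then*

$$
\mathbb E(\mathcal N-1\mid U^*)\ge(p/44)^{pd}\,n^{-Cpd^{1/3}}.
$$

*Proof.* At each hub, declare $d$ leaves *ordinary* and $w$ leaves *spare*. Fix a bijection between spare leaves and receivers. An *assignment* distributes the ordinary leaves among the hubs, with $d$ leaves at each. The number of assignments is

$$B=(pd)!/(d!)^p\ge(p/e)^{pd}.$$

For each assignment, form a tree by placing the ordinary leaves accordingly and moving every spare leaf to its receiver. These $B$ trees are distinct, and none equals $U^*$.

Call an assignment *good* if, at every hub, the total abundance of the assigned leaves satisfies (3). Let $G$ be the number of good assignments, and let $\mathcal G$ be the event that the true assignment is good. The groups in an assignment are disjoint, so $\mathbb E(G)\ge B(4^{-d}n^{-Cw})^p$. The ordinary leaves are exchangeable, so

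$$
\mathbb E(G\,\mathbb I_{\mathcal G})=\frac{\mathbb E(G^2)}B\ge\frac{\mathbb E(G)^2}{B}\ge B\,16^{-pd}n^{-2Cpw}. \tag{4}
$$

Let $\mathcal H$ be the event that each spare leaf $a$ and its receiver $b$ satisfy $M^*_{b,t}\ge M^*_{a,t}\ge\frac14\sqrt{1+t}$ throughout the window. This event is independent of the ordinary leaves. By Lemma 5(a), $\mathbb P(\mathcal H)\ge n^{-Cpw}$.

On $\mathcal G\cap\mathcal H$, every good assignment gives a solution. Indeed, only nodes whose children change have a new implied abundance. For a receiver it is $M^*_{b,t}-M^*_{a,t}\ge0$. A hub gains at least $\frac w4\sqrt{1+t}$ by releasing its spare leaves. By (3), it loses at most that amount by replacing its ordinary leaves.

Multiplying (4) by $\mathbb P(\mathcal H)$ proves the lemma, since $16e<44$ and $w\le2d^{1/3}$. ∎

### C. Expected degeneracy

We can now prove our principal result.

**Theorem 2.** *Let Assumption 1 hold and let $U^*$ be uniform. For all $q\ge3$ and $n\ge q^3$,*

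$$
\Big(\frac{c\,q}{\log^3n}\Big)^q\ \le\ E\ \le\ \max\Big\{1+n^{-c},\ \Big(\frac{C\,q}{\log^3n}\Big)^q\Big\}.
$$

*In particular, with suitable constants, $E\ge2^q$ when $3\log q\le\log n\le cq^{1/3}$, and $E\le1+n^{-c}$ when $\log n\ge Cq^{1/3}$.*

The upper bounds in this section use two elementary estimates. The inequalities $j!\ge(j/e)^j$ and $\log(eu)\le2u^{2/3}$ give

$$
\sum_{\ell+k=j}\frac{z^{\ell+k}}{\ell!\,k!}=\frac{(2z)^j}{j!}\le\exp\big(2(2z)^{2/3}j^{1/3}\big). \tag{5}
$$

Also, for $n\ge2$,

$$
\Sigma_n:=\sum_{j\ge1}n^{-\eta j^{1/3}/2}\le Cn^{-\eta/2}. \tag{6}
$$

*Proof of Theorem 2.* **Lower bound.** Since $E\ge1$, by decreasing $c$ we may assume that $L^3\le q/16$. Put

$$d=\lceil L^{3/2}\rceil,\qquad w=\lceil d^{1/3}\rceil,\qquad p=\lfloor q/(d+2w+1)\rfloor.$$

Then $d\le\sqrt q$ and $p\ge q/(8d)$. There are $q!/((d+w)!)^p$ labeled $(p,d)$-caterpillars. So $U^*$ is one of them with probability at least $(2ed)^{-q}$.

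We estimate the two factors in Lemma 6. First, $pd^{1/3}\le q/d^{2/3}\le q/L$, so $n^{-Cpd^{1/3}}\ge e^{-Cq}$. Second,

$$q-pd\le p(2w+1)+4d\le5q/L+4\sqrt q.$$

As $p\le q$ and $L\ge\log q$, this gives $p^{pd}\ge p^qe^{-9q}$. Combining the estimates,

$$E\ge(cp/d)^q\ge(cq/d^2)^q\ge(cq/L^3)^q.$$

**Upper bound.** By Lemma 1 we need only count trees $U\ne U^*$ with the same root as $U^*$. Let $\ell_v$ and $k_v$ be the numbers of children that $v$ loses and gains. Both sequences sum to the number $m\ge1$ of nodes that change parent.

Fix the two sequences. The moved nodes, their old parents and their new parents can be chosen in at most

$$\binom qm\frac{m!}{\prod_v\ell_v!}\,\frac{m!}{\prod_vk_v!}$$

ways. By (T5), $U^*$ contains the chosen old edges with probability at most $q^{-m}$. Hence, for any $0<K\le q$, the expected number of trees $U$ with these sequences is at most

$$
\frac{m!}{\prod_v\ell_v!\,k_v!}\le\Big(\frac qK\Big)^q\prod_v\frac{(\sqrt K)^{\ell_v+k_v}}{\ell_v!\,k_v!}.
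$$

Here we used $m!\le q^m\le(q/K)^qK^m$.

Take $K=\min\{q,(\eta L)^3/256\}$, so that $2(2\sqrt K)^{2/3}\le\eta L/2$. Multiply by the bound of Theorem 1 and sum over all non-zero pairs of sequences, dropping the requirement that their sums agree. The sum factors over the nodes, and (5) gives

$$
E-1\le4\,(q/K)^q\big[(1+\Sigma_n)^q-1\big]. \tag{7}
$$

Let $C_1$ be a sufficiently large constant. If $L\ge C_1q^{1/3}$, then $K=q$, and (6) gives $q\Sigma_n\le n^{-\eta/4}/8$. So $E-1\le n^{-\eta/4}$. If $L<C_1q^{1/3}$, then $q/K\le Cq/L^3$, and (6) and (7) give $E\le(Cq/L^3)^q$. ∎

**Remark 2.** By Remark 1, Theorem 2 bounds the reduction factor of the DC from both sides. For $n=q^k$ with fixed $k\ge3$, the factor is $q^{q-o(q)}$, although the one-leaf count (1) tends to zero. For $\log n\ge Cq^{1/3}$, no constraint that retains the true tree can achieve a factor above $1+n^{-c}$.

The bound of [1] depends on the prior for $U^*$ only through the expected number of leaves. Over all trees, the numbers of children matter as well.

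**Theorem 3.** *Let Assumption 1 hold, let $q$ exceed a suitable absolute constant, and let $3\le D\le q$. Put $\Lambda=D^{2/3}\log(2q/D)$.*

*(a) If $\log n\ge C\Lambda$, every $U^*$ with at most $D$ children per node satisfies $\mathbb E(\mathcal N\mid U^*)\le1+n^{-c}$.*

*(b) Some $U^*$ with at most $D$ children per node satisfies $\mathbb E(\mathcal N\mid U^*)\ge2^{q/32}$ whenever $n\ge3$ and $\log n\le c\Lambda$.*

*Proof.* (a) We have $\log q\le D^{2/3}+\log(2q/D)\le3\Lambda$, so $n$ is at least a large power of $q$. With the notation of the previous proof, the number of trees $U$ with given sequences $(\ell_v)$ and $(k_v)$ is at most

$$
\frac{m!}{\prod_vk_v!}\prod_v\binom D{\ell_v}\le\prod_v\frac{D^{\ell_v+k_v}}{\ell_v!\,k_v!}\Big(\frac qD\Big)^{\ell_v}.
$$

Here $\ell_v\le\min\{D,m_v\}\le D^{2/3}m_v^{1/3}$. By (5), the factors for node $v$ with $m_v=j$ sum to at most

$$\exp\big(D^{2/3}(4+\log(q/D))\,j^{1/3}\big)\le e^{6\Lambda j^{1/3}}\le n^{\eta j^{1/3}/2}.$$

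Theorem 1 and (6) now give $\mathbb E(\mathcal N-1\mid U^*)\le4[(1+\Sigma_n)^q-1]\le n^{-\eta/4}$.

(b) Take a $(p,d)$-caterpillar with $d=\lceil D/1000\rceil$ and $p=\lfloor q/(4d)\rfloor\ge q/(8d)$. Its nodes have at most $3d\le D$ children.

We have $p/44\ge(2q/D)^{1/2}$. For $D\ge1000$ this follows from $d\le D/500$. For $D<1000$ it holds because $d=1$ and $q$ is large. If $L\le c\Lambda$ with $c$ small, then also $n^{-Cpd^{1/3}}\ge(2q/D)^{-pd/4}$. Lemma 6 gives

$$\mathbb E(\mathcal N\mid U^*)\ge(2q/D)^{pd/4}\ge2^{q/32}.\qquad∎$$

**Remark 3.** The exponent $1/3$ in Theorem 1 is optimal. If the theorem held with $m_v^a$ for some $a\in(1/3,1)$ and some $\eta>0$, the proof of (a) with $D=q$ would work for $\log n\ge C_{a,\eta}\,q^{1-a}$. This contradicts (b).

### D. Degeneracy of typical instances

The superpolynomial thresholds above concern the expected count. A typical instance has a unique solution much sooner.

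**Theorem 4.** *Under Assumption 1, for every $U^*$ and all $n\ge q^C$,*

$$\mathbb P(\mathcal N>1\mid U^*)\le n^{-c}.$$

By Theorem 3(b), a union bound over trees cannot prove this. We use a union bound over single rows of $A$.

*Proof.* We work with $Z$ on $[0,\tau]$, where $\tau$ is as in Lemma 2. A bar denotes a time average along $Z$. By (T1) with $V=x_v$, Lemma 4(a) and Markov's inequality, $\mathbb P(\overline{Z_v}>4)\le e^{-\tau}$.

Suppose that $\overline{Z_v}\le4$ for all $v$, and that $Z$ stays in $\mathcal C_U$ for some admissible $U\ne U^*$. The forms $Y_v$ sum to zero and are not all zero. So some non-zero $Y_v$ has $\overline{Y_v}\ge0$. Therefore the event

$$
\mathcal A_{v,y}=\big\{Z_{v,s}>Y(Z_s)\text{ for all }s,\ \ \overline{|Y|}\le2\overline{Y^+}\le8\big\},\qquad Y=y^\top x,
$$

occurs for some $v$ and some non-zero $y\in\mathbb Z^q$ with $y_v=0$.

Fix such $v$ and $y$, and put

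$$
b=\min\Big\{8,\frac{\|y\|}{64}\Big\},\qquad R=\frac{\|y\|^2}{2000b^2}-1\ge\frac{\|y\|^2}{4000b^2}.
$$

By Lemma 4(c), every test function has $\langle|Y|\rangle\ge2b$ or $\mathcal E\ge R$. So (T1) with $V=-R|Y|/(2b)$ gives

$$
\mathbb P\big(\overline{|Y|}\le b\big)\le e^{\tau R/2}e^{-\tau R}=e^{-\tau R/2}.
$$

If $b=8$, this already bounds $\mathbb P(\mathcal A_{v,y})$. Otherwise $\|y\|<512$, so $b\ge\|y\|^2/2^{15}$. In that case we also apply (T1) on $\{x>0:x_v>Y\}$ with $V=\frac23Y^+$. Lemma 4(b) gives

$$
\mathbb P\big(\mathcal A_{v,y}\cap\{\overline{|Y|}>b\}\big)\le e^{-\tau b/3}.
$$

In both cases $\mathbb P(\mathcal A_{v,y})\le2e^{-c_1\tau\|y\|^2}$, where $c_1=10^{-6}$.

For $n\ge q^C$, the probability that $Z$ stays in the cone of some admissible $U\ne U^*$ is therefore at most

$$
qe^{-\tau}+2q\Big[\Big(\sum_{k\in\mathbb Z}e^{-c_1\tau k^2}\Big)^q-1\Big]\le Cq^2n^{-c_1/6}.
$$

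Lemmas 1 and 2 complete the proof. ∎

**Remark 4.** A polynomial window is also necessary when $U^*$ has $\Omega(q)$ leaves. Split the leaves into disjoint pairs. By Lemma 5(a), each pair independently allows one leaf to move below the other with probability at least $n^{-C}$. So $\mathbb P(\mathcal N=1\mid U^*)\to0$ as $q\to\infty$ with $3\le n\le q^c$.

### E. Degeneracy with few mutants

We return to the exchange in the introduction. Let two leaves have abundances $a,b$, and let their distinct parents have abundances $u,v$. Put $\delta=a-b$. After the leaves are exchanged, the parents have implied abundances $u'=u+\delta$ and $v'=v-\delta$. Define

$$\mathcal C=\{u,v,a,b,u',v'>0\}\subset\mathbb R^4,\qquad P=uvab\,u'v'.$$

The following inequality is proved in Appendix E.

**Lemma 7.** $\displaystyle\int_{\mathcal C}P\,\nabla^2P\;e^{-\|x\|^2/2}\,dx>0$.

**Theorem 5.** *There are absolute constants $\theta<1$ and $n_0$ with the following property under Assumption 1. For $n\ge n_0$, exchanging two given leaves of $U^*$ with different parents yields a solution with probability at least $cn^{-\theta}$. Consequently, for uniform $U^*$ and all $q\ge4$ and $n\ge n_0$,*

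$$E-1\ge c\,q^2n^{-\theta}.$$

*Proof.* Let $\Omega=\mathcal C\cap\mathbb S^3$. The polynomial $P$ is homogeneous of degree six and vanishes on the boundary of $\Omega$. Its spherical Laplacian is $\nabla^2P-48P$. By Lemma 7 and homogeneity,

$$
\int_\Omega\|\nabla_{\mathbb S^3}P\|^2=48\int_\Omega P^2-\int_\Omega P\,\nabla^2P<48\int_\Omega P^2.
$$

Thus $\lambda<48$ and $\rho<6$ in (T4). Set $\theta=\rho/2-2<1$.

By (2), $h_n\le n^{-1/2}$ on $(0,1)$. So the exchange is a solution with probability at least

$$
n^2\int_{\mathcal C\cap(0,1)^4}\mathbb P(\text{Brownian motion from }x\text{ stays in }\mathcal C\text{ until time }n)\,dx.
$$

The first claim follows from (T4) and Fatou's lemma.

Two given labels are leaves with different parents with probability $(q-2)^{q-2}(q-3)/q^{q-1}\ge e^{-2}/4$. Summing over pairs of labels proves the second claim. ∎

For every fixed $q\ge4$, single leaf moves therefore make up a vanishing fraction of $E-1$ as $n\to\infty$.

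## VI. Conclusion and future work

In the Brownian ensemble of [1], the $q^2/n$ law for single leaf moves does not extend to all trees, in either variable. The decay in $n$ is slower, and the expected count remains exponential in $q$ until $\log n$ is of order $q^{1/3}$. The DC thus reduce the expected degeneracy far more than the one-leaf analysis shows. Beyond a polynomial window, however, this gain comes entirely from instances of vanishing probability. Comparisons between constraints should therefore report the probability of uniqueness along with the mean number of solutions.

Several questions remain. First, our thresholds are sharp only up to constant factors in $\log n$, and the constants are too weak to guide experiments. Second, we do not know the optimal power of $q$ in Theorem 4, or whether the leaf exchange has the slowest decay among all wrong trees. Third, our lower bounds on the number of solutions remain valid when only finitely many times in the window are observed, but our upper bounds use continuous observation.

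## Appendix A. Proof of Lemma 2

Condition on the starting points $x_1,\dots,x_q$, and let $t_1=n/q$. On $[0,t_1]$, consider densities with respect to a Brownian motion $X$ started at $x_j$ and killed at zero. Row $j$ of $M^*$ has density $h_{n-t_1}(X_{t_1})/h_n(x_j)$. The three-dimensional Bessel process $\|x_j\mathbf e_1+W_j\|$ has density $X_{t_1}/x_j$.

By (2), the ratio of the first density to the second is at most $(1-1/q)^{-1/2}e^{1/(2n)}$. The product of these bounds over all rows is at most $2e^{1/8}$.

Next compare $(x_j\mathbf e_1+W_j)_j$ with $(W_j)_j$ on the time interval $[q,\infty)$. By the Markov property, their likelihood ratio is the ratio of their Gaussian densities at time $q$. Its second moment is $e^{\|x\|^2/q}\le e$.

By Brownian scaling, the process $(\|W_j(qe^{2s})\|/(\sqrt q\,e^s))_j$ has the law of $Z$. The Cauchy–Schwarz inequality now gives the lemma, with constant $2e^{1/8}e^{1/2}<4$. ∎

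## Appendix B. Proof of Lemma 3

For a non-root node $j$, column $j$ of the identity $A(I-T^*)=I-T$ reads

$$
A_{v,j}=A_{v,\pi^*j}+\mathbb I(v=j)-\mathbb I(v=\pi j). \tag{8}
$$

Let $\mathcal L_h=\partial^*h\setminus\partial h$ be the set of children lost by $h$. By (8), $A_{h,j}=A_{h,h}=1$ for all $j\in\mathcal L_h$.

Split each non-empty $\mathcal L_h$ into classes according to the new parent, and order the classes by non-increasing size. Map every class except the first injectively into the preceding class. Together these maps form an injection $\sigma$ with $\pi^*(\sigma j)=\pi^*j$ and $\pi(\sigma j)\ne\pi j$.

Let $j$ be in the domain of $\sigma$, and let $v=\pi j$. By (8),

$$A_{v,\sigma j}-A_{v,j}=1+\mathbb I(v=\sigma j).$$

If $\sigma j=v$, then $A_{v,j}=-1$. Otherwise both $j$ and $\sigma j$ differ from $v$, and at least one of the two entries is non-zero. In either case we can choose $\omega(j)\in\{j,\sigma j\}\setminus\{v\}$ with $A_{v,\omega(j)}\ne0$. Define

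$$\mathcal J_v=\mathcal L_v\cup\{\omega(j):j\in\operatorname{dom}\sigma,\ \pi j=v\}.$$

A node $i$ can lie in $\mathcal J_v$ only if $v$ is $\pi^*i$, $\pi i$ or $\pi(\sigma^{-1}i)$. So it lies in at most three of the sets.

For fixed $v$, the pairs $\{j,\sigma j\}$ with $\pi j=v$ are disjoint, because $\sigma$ is injective and $\pi(\sigma j)\ne v$. They also avoid $\mathcal L_v$, because their old parent is not $v$. Hence $|\mathcal J_v|$ equals the number of children that $v$ loses, plus the number that it gains from classes other than first classes.

Let $\mathcal F_v$ be the set of nodes $h$ whose first class moves to $v$. Then

$$m_v\le|\mathcal J_v|+\sum_{h\in\mathcal F_v}|\mathcal L_h|.$$

The sets $\mathcal F_v$ are disjoint, and the cube root is subadditive. Therefore

$$\Gamma(U,U^*)\le\sum_v|\mathcal J_v|^{1/3}+\sum_h|\mathcal L_h|^{1/3}\le2\sum_v|\mathcal J_v|^{1/3}.\qquad∎$$

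## Appendix C. Proof of Lemma 4

Let $\Phi^2$ be the density of $\mu$, and let $f=g\Phi$. For a unit vector $\xi$, integration by parts gives

$$
\int(\nabla_\xi g)^2d\mu=\int(\nabla_\xi f)^2dx+\int\frac{\nabla_\xi\nabla_\xi\Phi}{\Phi}f^2dx. \tag{9}
$$

In a coordinate direction, this reads

$$
\mathcal E_j=\int\Big[(\nabla_jf)^2+\Big(\frac{x_j^2}4-\frac32\Big)f^2\Big]dx. \tag{10}
$$

**(a)** This follows from (10) and $x_v\le x_v^2/4+1$.

**(b)** Fix all coordinates except $x=x_v$, and let $b=Y^+$. As a function of $x$, $f$ has compact support in $(b,\infty)$. On that interval put $\psi(x)=(x-b)e^{-x^2/4+bx/3}$. Then

$$\int\Big(f'^2+\frac{\psi''}{\psi}f^2\Big)dx=\int\psi^2\big((f/\psi)'\big)^2dx\ge0.$$

Direct differentiation gives

$$
\frac{x^2}4-\frac32-\frac{\psi''}{\psi}=\frac b3\Big(x-b+\frac1{x-b}\Big)+\frac{2b^2}9\ge\frac{2b}3.
$$

So the integral over $x$ in (10) is at least $\frac23b\int f^2dx$. Integrating over the other coordinates proves (b).

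**(c)** Let $y_{\mathcal J}$ agree with $y$ on $\mathcal J$ and vanish elsewhere. We may assume $y_{\mathcal J}\ne0$. Put $\xi=y_{\mathcal J}/\|y_{\mathcal J}\|$. We have

$$
-\frac{\nabla_\xi\nabla_\xi\Phi}{\Phi}\le-\nabla_\xi\nabla_\xi\log\Phi=\frac12+\sum_j\frac{\xi_j^2}{x_j^2}.
$$

Hardy's inequality and (10) give $\langle x_j^{-2}\rangle\le4\int(\nabla_jf)^2dx\le4\mathcal E_j+6$. Also $\int(\nabla_\xi g)^2d\mu\le\mathcal E_{\mathcal J}$. By (9),

$$
\int(\nabla_\xi f)^2dx\le5\mathcal E_{\mathcal J}+\frac{13}2\le7(\mathcal E_{\mathcal J}+1). \tag{11}
$$

Let $\beta=\langle|Y|\rangle>0$, and let $\chi$ be $Y$ truncated to $[-2\beta,2\beta]$. By Markov's inequality, the set $\{|Y|<2\beta\}$ has mass at least $1/2$ under $f^2dx$. On that set $\nabla_\xi\chi=\|y_{\mathcal J}\|$, and almost everywhere else $\nabla_\xi\chi=0$. Hence

$$
\frac{\|y_{\mathcal J}\|}2\le\int(\nabla_\xi\chi)f^2dx=-2\int\chi f\,\nabla_\xi f\,dx\le4\beta\Big(\int(\nabla_\xi f)^2dx\Big)^{1/2}.
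$$

Together with (11), this gives $\|y_{\mathcal J}\|^2\le448\,\beta^2(\mathcal E_{\mathcal J}+1)$. ∎

## Appendix D. Proof of Lemma 5

Let $W$ be a standard Brownian motion from zero, and let $\gamma$ be the law of $X_t=W_{1+t}$ for $t\in[0,n]$. Define the closed convex sets

$$
\mathcal B_\varepsilon=\{|X_t|\le\varepsilon\sqrt{1+t}\ \ \forall t\},\qquad\mathcal K=\{X_0\le1,\ X_t\ge0\ \ \forall t\}.
$$

The event $X\in\mathcal B_\varepsilon$ holds if $\sup_{[0,2^{i+1}]}|W|\le\varepsilon2^{i/2}$ for all integers $0\le i\le\log_2(1+n)$. By (T2), (T3) and scaling,

$$
\gamma(\mathcal B_\varepsilon)\ge n^{-C/\varepsilon^2}\qquad(0<\varepsilon\le1). \tag{12}
$$

Let $\mathsf Q$ be the law of one row of $M^*$, and let $\phi$ be the standard normal density. Then

$$
\frac{d\mathsf Q}{d\gamma}=\frac{\mathbb I(X\in\mathcal K)}{\phi(X_0)\,h_n(X_0)}. \tag{13}
$$

**(a)** It suffices that the first row lie in $\frac38\sqrt{1+t}+\mathcal B_{1/8}$ and the second in $\frac58\sqrt{1+t}+\mathcal B_{1/8}$. Both sets are contained in $\mathcal K$, where the density (13) is at least one.

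The squared derivative of $\min\{s,\sqrt s\}$ has integral $1+\frac14\log(1+n)$ over $[0,1+n]$. By the shift inequality in (T3) and by (12), each of the two sets has $\gamma$-measure at least $n^{-C}$.

**(b)** Let $\nu=\gamma(\cdot\mid\mathcal K)$. Since $h_n$ is concave with $h_n(0)=0$,

$$\gamma(\mathcal K)=\int_0^1\phi\,h_n\ge\tfrac12\phi(1)h_n(1).$$

The denominator in (13) is at most $\phi(0)h_n(1)$ on $\mathcal K$. Hence $\mathsf Q\ge\frac12e^{-1/2}\nu\ge\nu/4$.

Let $X^1,\dots,X^d,\tilde X^1,\dots,\tilde X^d$ be independent with law $\gamma$. Put $S=\sum_jX^j$ and $\tilde S=\sum_j\tilde X^j$. The processes

$$G^j=(X^j+\tilde X^j)/\sqrt2,\qquad H^j=(X^j-\tilde X^j)/\sqrt2$$

are again independent with law $\gamma$.

Given $(G^j)_j$, the event that all $X^j$ and $\tilde X^j$ lie in $\mathcal K$ is closed, convex and symmetric in $(H^j)_j$. The event $S-\tilde S\in\mathcal B_{w/8}$ has the same properties and does not depend on $(G^j)_j$. Apply (T2) conditionally, average over $(G^j)_j$, and divide by $\gamma(\mathcal K)^{2d}$. Using (12), we obtain

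$$
\nu^{\otimes2d}\big(S-\tilde S\in\mathcal B_{w/8}\big)\ge\gamma\big(\mathcal B_{w/(8\sqrt{2d})}\big)\ge n^{-Cd/w^2}\ge n^{-Cw}.
$$

By Fubini's theorem, some value $\zeta$ of $\tilde S$ satisfies $\nu^{\otimes d}(S-\zeta\in\mathcal B_{w/8})\ge n^{-Cw}$. Replacing $\nu$ by $\mathsf Q$ costs a factor of at most $4^d$. ∎

## Appendix E. Proof of Lemma 7

Since $P$ is a product of linear forms, the product rule gives

$$
\frac{\nabla^2P}{2P}=\frac1{uu'}+\frac1{vv'}-\frac2{u'v'}+\frac\delta{ab}\Big(\frac1{v'}-\frac1{u'}\Big).
$$

Let $\varphi(z)=\sqrt{2/\pi}\,e^{-z^2/2}$, and let $u,v,a,b$ be independent with density $z^2\varphi(z)$ on $z>0$. The integral in the lemma is a positive multiple of

$$
\mathbb E\Big[\mathbb I_{\mathcal C}\Big(\frac{u'v'^2}u+\frac{u'^2v'}v-2u'v'+\frac\delta{ab}(u'^2v'-u'v'^2)\Big)\Big].
$$

By the symmetry $(u,a)\leftrightarrow(v,b)$, it suffices to show that the conditional expectation $\Psi(\delta)$ given $\delta$ is positive for every $\delta>0$. For such $\delta$, the only remaining restriction is $v'>0$.

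Put $\kappa=\sqrt{8/\pi}$, $\varphi=\varphi(\delta)$ and $Q=\int_\delta^\infty\varphi(z)\,dz$. Given $\delta$, integration by parts yields

$$
\begin{aligned}
s_1&:=\mathbb E(u')=\kappa+\delta, & t_1&:=\mathbb E(v'^+)=2\varphi-\delta Q,\\
s_2&:=\mathbb E(u'^2)=3+2\kappa\delta+\delta^2,\qquad & t_2&:=\mathbb E\big((v'^+)^2\big)=(3+\delta^2)Q-\delta\varphi,
\end{aligned}
$$

as well as $\mathbb E(u'/u)=1+\kappa\delta/2$ and $\mathbb E(v'^+/v)=Q$. Therefore

$$
\Psi=\Big(1+\frac{\kappa\delta}2\Big)t_2+s_2Q-2s_1t_1+\delta\,\mathbb E\Big(\frac1{ab}\,\Big|\,\delta\Big)(s_2t_1-s_1t_2).
$$

We use three comparisons. Each rests on the fact that a monotone likelihood ratio implies stochastic ordering.

1. *We have $s_2t_1\ge s_1t_2$.* The ratios $s_2/s_1$ and $t_2/t_1$ are the means of the densities on $z>0$ proportional to $z((z-\delta)^+)^2e^{-(z-\delta)^2/2}$ and $z(z+\delta)^2e^{-(z+\delta)^2/2}$. The first density divided by the second is non-decreasing.

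2. *We have $\mathbb E(1/(ab)\mid\delta)\ge1/2$.* Given $\delta$, the variable $z=ab$ has density proportional to $z^2e^{-z}/\sqrt{\delta^2+4z}$. It is thus stochastically smaller than a Gamma(3) variable, whose reciprocal has mean $1/2$.

3. *We have $\delta\le\varphi/Q\le\delta+\kappa/2$.* The quantity $\varphi/Q-\delta$ is the mean of the density proportional to $e^{-z^2/2-\delta z}$ on $z>0$. This mean is at most its value $\kappa/2$ at $\delta=0$.

The first two comparisons give

$$
\frac\Psi Q\ge\big(6+4\kappa\delta+\delta^2-\kappa\delta^3-\delta^4\big)+\Big(-4\kappa-2\delta+2\kappa\delta^2+\frac32\delta^3\Big)\frac\varphi Q.
$$

The right side is affine in $\varphi/Q$. By the third comparison, it is enough to check two endpoints. At $\varphi/Q=\delta$ it equals

$$6-\delta^2+\kappa\delta^3+\tfrac12\delta^4>0.$$

At $\varphi/Q=\delta+\kappa/2$ it equals

$$
(6-2\kappa^2)-\kappa\delta+(\kappa^2-1)\delta^2+\tfrac74\kappa\delta^3+\tfrac12\delta^4\ \ge\ 0.9-1.6\,\delta+1.5\,\delta^2\ >\ 0,
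$$

where we used $2.5<\kappa^2<2.55$. Thus $\Psi(\delta)>0$ for every $\delta>0$. ∎
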